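# A Gradient-Only Method with Random Parameters That Beats the Complexity of Steepest Descent in Two and Three Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far random parameters can replace function values in nonconvex minimization. Let $f:\mathbb R^n\to\mathbb R$ be bounded below with a Lipschitz gradient, and let bounds on the Lipschitz constant and the initial gap be known. We give a randomized method that evaluates only gradients and, with high probability, finds a point with $\|\nabla f\|\le\varepsilon$. Up to logarithmic factors, its expected number of evaluations is $O(\varepsilon^{-4/3})$ for $n=2$ and $O(\varepsilon^{-18/11})$ for $n=3$. This disproves the conjecture of Chewi, Bubeck, and Salim that such methods need $\Omega(\varepsilon^{-2})$ evaluations in the plane, and shows that it also fails in three variables. If the initial level set lies in a known ball, the exponents become $2/3$ and $9/11$, whereas we prove that the optimal exponent for deterministic gradient-only methods is $1$. For such level sets we also obtain exponents below $2$ in every fixed dimension.

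## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $\nabla f$ is $L$-Lipschitz, $f(x_0)-\inf f\le\Delta$, and $f$ need not be convex. A point $x$ is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$. Steepest descent with stepsize $1/L$ finds one with $O(L\Delta/\varepsilon^2)$ gradients. It uses neither function values nor randomness.

Zhou, Yang, and Cao [1] used both resources in a spectral three-term conjugate gradient method. Their search direction contains a random parameter. Function values enter through a modified secant equation of the type introduced by Zhang et al. [2], which is built on

$$\tau_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^{\mathrm T}s_k, \tag{2}$$

where $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, and $s_k=x_{k+1}-x_k$. The analysis in [1] treats all values of the random parameter alike, so it does not show what randomness can gain. Yet the two resources are related. If $\omega$ is uniform on $[0,1]$, then

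$$f_{k+1}-f_k=\mathbb E\left[\nabla f(x_k+\omega s_k)^{\mathrm T}s_k\right], \tag{3}$$

so a random parameter gives an unbiased estimate of (2) from gradients alone. Identity (3) also underlies the methods for nonsmooth problems in [3, 4]. We ask whether random parameters, without any function values, can improve the complexity of steepest descent.

Carmon et al. [5] showed that neither resource improves the order $\varepsilon^{-2}$ when $n$ may grow with $1/\varepsilon$. The question therefore concerns fixed $n$.

Vavasis [6] used function values to obtain the bound $O(\varepsilon^{-2n/(n+2)})$ on the unit cube. Bubeck and Mikulincer [7] reduced the exponent to $2(n-1)/(n+1)$ with their cut and flow method, and to $1/2$ for $n=2$. Hollender and Zampetakis [8] showed that $O(1/\varepsilon)$ function values suffice on the whole plane. The recent preprints [9, 10] study randomized complexity in fixed dimension, again with oracles that return exact function values.

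Chewi, Bubeck, and Salim [11] is the work closest to ours. For $n=1$ and a gradient-only oracle, they proved that the complexity is $\Theta(\varepsilon^{-2})$ for deterministic methods and $\Theta(\varepsilon^{-1})$ for randomized ones. They conjectured that randomized gradient-only methods need $\Omega(\varepsilon^{-2})$ evaluations already for $n=2$.

We show that this conjecture is false. Below, $\widetilde O$ hides logarithmic factors, randomized bounds refer to the expected number of gradients, and $L$ and $\Delta$ are known. Our results are as follows:

(i) A randomized gradient-only method finds an $\varepsilon$-stationary point with high probability using $\widetilde O(\varepsilon^{-4/3})$ evaluations for $n=2$ and $\widetilde O(\varepsilon^{-18/11})$ for $n=3$ (Theorem 8).

(ii) If the initial level set lies in a known ball, the bounds become $\widetilde O(\varepsilon^{-2/3})$ and $\widetilde O(\varepsilon^{-9/11})$. For every fixed $n\ge4$, the exponent is then smaller than $2(n-1)/(n+1)$ (Theorem 11).

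(iii) For such level sets, the optimal exponent of deterministic gradient-only methods is $1$ for $n\le3$, and at most $2(n-1)/(n+1)$ for $n\ge4$ (Theorems 10 and 12).

Several ingredients are borrowed. These are stratified quadrature [12], the alternation of cuts and descent [7], Aldous's idea of starting from the best of many samples [13], and the second moment estimate for percolation on trees [14]. The main new difficulty arises for $n=3$. There a single cutting plane already has about $\varepsilon^{-2}$ grid points, and values at independent samples are too expensive to estimate. We sample instead a random fractal of dimension $4/3$, on which values are cheap, and we design an exploration whose cost is controlled by the probability of meeting this fractal.

Section 2 describes the method, and Section 3 proves (i). Section 4 gives lower bounds for deterministic methods. Section 5 treats bounded level sets, and Section 6 states what remains open.

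## 2. A Gradient-Only Method with Random Parameters

We count only gradient evaluations and assume exact arithmetic. The letter $C$ denotes constants that depend only on $n$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz on $\mathbb R^n$.

The method is recursive, so we first specify the task that it solves. Call $(\psi,x,U)$ *admissible* if $U$ is closed, $x\in U$, and $\psi>\psi(x)$ on $\partial U$. The choice $U=\mathbb R^n$ is always admissible. The *descent task* $D(\psi,x,U,h,\eta)$ is to find $y$ such that

$$y\in U,\qquad \psi(y)\le\psi(x),\qquad\text{and either }\ \|\nabla\psi(y)\|\le\eta\ \text{ or }\ \psi(y)\le\psi(x)-h. \tag{4}$$

All other sets $U$ below are formed from finitely many known cubes, so testing membership needs no evaluations. By connectedness,

$$\text{if }\psi>\ell\text{ on }\partial U,\text{ then a segment that meets }U\text{ and on which }\psi\le\ell\text{ lies in }U. \tag{5}$$

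For an $L$-smooth $\psi$, the *size* of the task is $\kappa=Lh/\eta^2$. Steepest descent solves an admissible task within $\lceil2\kappa\rceil$ steps. Indeed, it stays in $U$ by (5), and each step from a point with $\|\nabla\psi\|>\eta$ lowers $\psi$ by at least $\eta^2/(2L)$.

**The grid.** Fix an $L$-smooth $\psi$, a point $x$, and numbers $R\ge\delta>0$. Adding a constant does not change gradients, so we normalize $\psi(x)=0$. Let $m=2^J$ be the least power of two with $m\delta>2R$. Then $m\le4R/\delta$. Put

$$u=nL\delta^2,$$

and let $\Lambda$ be an integer with

$$\Lambda\ge(n+1)(J+1). \tag{6}$$

Let $B$ be the cube of side $m\delta$ centered at $x$. We describe subsets of $B$ in grid coordinates, in which $B=[0,m]^n$. The norm $\|\cdot\|$ always refers to the original coordinates.

Integer points of $B$ are *nodes*. A *dyadic cube* is a set $w+[0,2^j]^n\subseteq B$ with $w\in(2^j\mathbb Z)^n$ and $j\ge0$. A dyadic cube of side $1$ is a *cell*. For a family $\mathcal Q$ of dyadic cubes, $N(\mathcal Q)$ is the set of nodes on their boundaries. The *ancestors* of a node $v$ are

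$$v^{(j)}=2^j\lfloor v/2^j\rfloor\quad(0\le j\le J),\qquad v^{(J+1)}=x,$$

with the floor taken in each coordinate. We write $X^{(j)}=\{v^{(j)}:v\in X\}$.

**Estimated values.** For independent parameters $\omega_i$ uniform on $[0,1]$, define, in the original coordinates,

$$I_N(z,z')=\frac1N\sum_{i=1}^N\nabla\psi\Big(z+\frac{i-1+\omega_i}{N}(z'-z)\Big)^{\mathrm T}(z'-z). \tag{7}$$

We estimate the value at a node by

$$\hat\psi(v)=\sum_{j=0}^{J}I_{N_j}\big(v^{(j+1)},v^{(j)}\big),\qquad N_j=\lceil\Lambda2^{4j/3}\rceil. \tag{8}$$

The $j$th term is indexed by the pair $(j,v^{(j)})$. It is computed when first needed and then reused. Hence estimating $\psi$ on a set $X$ of nodes takes at most $2\Lambda W(X)$ gradients, where

$$W(X)=\sum_{j=0}^J2^{4j/3}\,|X^{(j)}|. \tag{9}$$

**The random sample.** For $n\ge3$, put

$$a=n-\frac43,\qquad j_0=\Big\lfloor\frac{3nJ}{6n-7}\Big\rfloor,\qquad s=2^{j_0}. \tag{10}$$

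Start from $S_{j_0}=(s\mathbb Z)^n\cap[0,m)^n$. Given $S_j$, form $S_{j-1}$ by keeping each point $w+2^{j-1}e$, with $w\in S_j$ and $e\in\{0,1\}^n$, independently with probability $2^{-a}$. We call $S_0$ a *sample*. Each point has $2^{4/3}$ children on average, which balances the weights in (9).

**Localization.** Given an admissible $(\psi,x,U)$, the first algorithm seeks $y$ such that

$$y\in U,\qquad\psi(y)\le\psi(x),\qquad\text{and either }\ \|\nabla\psi(y)\|\le\eta\ \text{ or }\ \|y-x\|>R. \tag{11}$$

It maintains a point $y$, an upper bound $\ell$ on $\psi(y)$, and a region $V$. It uses a solver for descent tasks through the following operation.

*Operation* $\mathrm{Lower}(X)$. Compute $\hat\psi$ on $X$. If some $v\in X\cap V$ has $\hat\psi(v)+u<\ell$, take one with the least estimate and set $y:=v$ and $\ell:=\hat\psi(v)+u$. In either case, replace $y$ by the solver's answer to $D(\psi,y,V,6u,\eta)$. If now $\|\nabla\psi(y)\|\le\eta$ or $\|y-x\|>R$, the algorithm stops and returns $y$. Otherwise, set $\ell:=\ell-6u$.

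**Algorithm 1.** Localization.

*Step 0.* Set $y:=x$, $\ell:=0$, $V:=U$, and $\mathcal Q:=\{B\}$. If $n=2$, go to Step 4.

*Step 1.* Let $S$ be the union of $\Lambda^2$ independent samples. Perform $\mathrm{Lower}(S)$.

*Step 2.* Let $\mathcal Q$ consist of one cell containing $y$, and set $T:=\emptyset$.

*Step 3.* Let $A$ be the union of the cubes in $\mathcal Q$, and compute $\hat\psi$ on $N(\mathcal Q)$.

- (a) If no node $v\in U\cap\partial A$ has $\hat\psi(v)\le\ell+2u$, set $V:=U\cap A$ and go to Step 4.
- (b) Otherwise, take such a node $v$. If $\|v-x\|>R$, return $v$. If not, add $v$ to $T$, and report failure if $|T|=\lceil s^a\rceil$.
- (c) For each $j\in\{0,\dots,j_0\}$ such that exactly $\lceil2^{aj}\rceil$ points of $T$ have $j$th ancestor $v^{(j)}$, add to $\mathcal Q$ all dyadic cubes of side $2^j$ that meet $v^{(j)}+[0,2^j]^n$. Repeat Step 3.

*Step 4.* Perform $\mathrm{Lower}(N(\mathcal Q))$. Choose $Q\in\mathcal Q$ containing $y$, and report failure if there is none or if $Q$ is a cell. Otherwise, set $V:=V\cap Q$, let $\mathcal Q$ consist of the $2^n$ dyadic cubes obtained by halving $Q$, and repeat Step 4.

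Step 4 is executed at most $J+1$ times, so the solver is called at most $J+2\le\Lambda$ times. The main algorithm uses itself as the solver. The same $\Lambda$ is used in all calls, and a reported failure ends the whole run.

**Algorithm 2.** Randomized gradient-only (RGO) algorithm for $D(\varphi,x,U,h,\eta)$, where $\varphi$ is $L$-smooth.

*Step 0.* If $\kappa=Lh/\eta^2\le1$, solve the task by at most two steps of steepest descent and stop.

*Step 1.* Set

$$\psi(z)=\varphi(z)+\frac{\eta^2}{16h}\|z-x\|^2,\qquad R=\frac{4h}{\eta},\qquad\delta=\frac1\Lambda\sqrt{\frac{h}{96nL}}. \tag{12}$$

*Step 2.* Run Algorithm 1 on $(\psi,x,U)$ with smoothness constant $2L$, tolerance $\eta/2$, and Algorithm 2 as the solver. Return its output.

The next lemma shows that all estimates on one grid are accurate simultaneously. It therefore does not matter that nodes are selected adaptively.

**Lemma 1.** *Under (6), with probability at least $1-e^{-\Lambda}$,*

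$$|\hat\psi(v)-\psi(v)|\le u\quad\text{for every node }v. \tag{13}$$

*Proof.* Regard all parameters as drawn in advance. The mean of (7) is $\psi(z')-\psi(z)$. Its $N$ summands, including the factor $1/N$, are independent, and each ranges over an interval of length at most $c=L\|z'-z\|^2/N^2$. By Hoeffding's inequality [15], such a sum deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(Nc^2))$.

For the $j$th term of (8), we have $L\|z'-z\|^2\le4^ju$ and $N_j^3\ge\Lambda^316^j$. With $t=u/(J+1)$, the probability is at most

$$2\exp\big(-2\Lambda^3/(J+1)^2\big)\le2e^{-2\Lambda}.$$

There are at most $(J+1)(m+1)^n\le2^{J+n(J+1)}\le2^{\Lambda-1}$ distinct terms. A union bound and telescoping in (8) give (13). □

## 3. Convergence Analysis

The main theorem uses two assumptions.

**Assumption 2.** The function $f$ is $L$-smooth for a known $L$.

**Assumption 3.** The inequality $f(x_0)-\inf f\le\Delta$ holds for a known $\Delta$.

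Lemmas 4–7 concern one run of Algorithm 1 under (6). The first shows that high values at nodes create a closed barrier.

**Lemma 4.** *Let $V$ be closed with $\psi>\ell+u$ on $\partial V$. Let $A$ be a union of cells such that $\psi\ge\ell+u$ at every node of $V\cap\partial A$. Then $\psi>\ell$ on $\partial(V\cap A)$. If $A$ is a single cell, then $\psi>\ell$ on all of $V\cap A$.*

*Proof.* We have $\partial(V\cap A)\subseteq\partial V\cup(V\cap\partial A)$, and $\partial A$ is a union of faces of cells. For both claims, it therefore suffices to consider a point $z\in V$ in a cell or face $F$ whose vertices all lie in $\partial A$.

Suppose that $\psi(z)\le\ell$. Some vertex $v$ of $F$ satisfies $\nabla\psi(z)^{\mathrm T}(v-z)\le0$. By smoothness, $\psi\le\ell+nL\delta^2/2=\ell+u/2$ on the segment $[z,v]$. Then $v\in V$ by (5), which contradicts $\psi(v)\ge\ell+u$. □

For $n\ge3$, call a set of nodes in $[0,m)^n$ *spread* if, for each $j\le j_0$, at most $\lceil2^{aj}\rceil$ of its points have the same $j$th ancestor. This is a discrete form of Frostman's condition.

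**Lemma 5.** *Let $n\ge3$, and let $T^*$ be a fixed spread set with $|T^*|\ge s^a$. Then the set $S$ of Step 1 meets $T^*$ with probability at least $1-e^{-\Lambda}$.*

*Proof.* For one sample, put $Z=|T^*\cap S_0|$. Each point of $T^*$ is kept with probability $s^{-a}$, so $\mathbb EZ\ge1$.

Two nodes with different $j_0$th ancestors are kept independently. Otherwise, let $j\le j_0$ be the least level at which their ancestors agree. Both nodes are then kept with probability

$$(2^j/s)^a\,2^{-2aj}=s^{-a}2^{-aj}.$$

This includes the case of equal nodes, where $j=0$. Each node has at most $2\cdot2^{aj}$ such partners in $T^*$ at level $j$. Hence

$$\mathbb EZ^2\le(\mathbb EZ)^2+2(J+1)\,\mathbb EZ.$$

By the Cauchy–Schwarz inequality,

$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac1{2J+3}\ge\frac1\Lambda.$$

All $\Lambda^2$ samples miss $T^*$ with probability at most $e^{-\Lambda}$. □

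**Lemma 6.** *For each admissible input, there is an event of probability at least $1-2e^{-\Lambda}$, determined by the random choices in (8) and Step 1, with the following property. If the solver answers correctly each admissible task that it receives, then Algorithm 1 passes it only admissible tasks and returns a point satisfying (11).*

*Proof.* For $n\ge3$, consider the spread subsets of $U$ with exactly $\lceil s^a\rceil$ points. If there are any, let $T^*$ be one that minimizes $\max_{T^*}\psi$. This set depends only on the input. The event is that (13) holds and, if $T^*$ exists, that $S$ meets it. Lemmas 1 and 5 give the stated probability.

We show that the algorithm maintains

$$y\in V\subseteq U,\qquad\psi(y)\le\ell\le0,\qquad\psi>\ell\ \text{ on }\partial V. \tag{14}$$

This holds at Step 0.

*The operation Lower.* Its first part preserves (14), by (13). It also leaves $\hat\psi(v)+u\ge\ell$, and hence $\psi(v)\ge\ell-2u$, for all $v\in X\cap V$. By (14), the task passed to the solver is admissible. If the algorithm then stops, its output satisfies (11). Otherwise, the solver has lowered $\psi$ by at least $6u$. For the updated $\ell$, (14) holds together with

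$$\ell\le-6u,\qquad\psi>\ell+6u\ \text{ on }\partial V,\qquad\psi\ge\ell+4u\ \text{ on }X\cap V. \tag{15}$$

*Step 3.* Here $V=U$, and (15) holds with $X=S$. Every node selected in (b) has $\psi(v)\le\ell+3u<0$. A node returned there therefore satisfies (11).

A node added to $T$ is within distance $R$ of $x$, so it is interior to $B$. Once $\lceil2^{aj}\rceil$ points of $T$ have the $j$th ancestor $w$, rule (c) surrounds the cube $w+[0,2^j]^n$. All points of this cube that are interior to $B$ become interior to $A$, and none is added to $T$ later. Thus no node is selected twice, and $T$ is always spread.

Suppose that $|T|$ reaches $\lceil s^a\rceil$. Then $T^*$ exists, and

$$\max_{T^*}\psi\le\max_T\psi\le\ell+3u.$$

But $T^*$ contains a point of $S\cap U$, where $\psi\ge\ell+4u$. This contradiction shows that Step 3 ends without failure.

If Step 3 ends through (a), every node of $U\cap\partial A$ has $\psi>\ell+u$. By Lemma 4, (14) holds for $V=U\cap A$.

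*Step 4.* After Lower, the cubes of $\mathcal Q$ cover $y$. If $\mathcal Q=\{B\}$, this follows from $\|y-x\|\le R$. In all other cases they cover $V$. By (15), Lemma 4 applies to the chosen cube $Q$. Since $y\in V\cap Q$ and $\psi(y)\le\ell$, its second claim shows that $Q$ is not a cell. Its first claim gives (14) for $V\cap Q$.

No failure is therefore reported. Step 4 cannot be executed more than $J+1$ times, so the algorithm returns a point. □

Define

$$\gamma_2=\frac43,\qquad\gamma_n=\frac{3n(n-1)}{6n-7}\quad(n\ge3). \tag{16}$$

In particular, $\gamma_3=18/11$.

**Lemma 7.** *Whatever the solver returns, the expected number of gradients evaluated by Algorithm 1 outside the solver is at most $C\Lambda^4m^{\gamma_n}$.*

*Proof.* The stopping tests use at most $\Lambda$ gradients. Since $W$ is subadditive, it suffices to show that the sets on which $\hat\psi$ is computed have total expected weight at most $C\Lambda^3m^{\gamma_n}$. Throughout the proof, $r=2^j$.

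For $n=2$, each execution of Step 4 uses the boundary nodes $X$ of at most four squares. Thus $|X^{(j)}|\le Cm/r$ and $W(X)\le Cm^{4/3}$, which proves the claim.

Let $n\ge3$. The choice (10) gives

$$s^{n-1}\le m^{\gamma_n},\qquad m^ns^{-a}\le Cm^{\gamma_n}. \tag{17}$$

For $r>s$, every set $X$ of nodes satisfies

$$r^{4/3}|X^{(j)}|\le r^{4/3}(2m/r)^n\le Cm^ns^{-a}.$$

It remains to treat the levels $r\le s$.

*Step 1.* We have $S_0^{(j)}\subseteq S_j$ and

$$r^{4/3}\,\mathbb E|S_j|=r^{4/3}(m/r)^n(r/s)^a=m^ns^{-a}.$$

Summing over the levels and the $\Lambda^2$ samples gives $\mathbb EW(S)\le C\Lambda^3m^{\gamma_n}$.

*Step 3.* Let $\mathcal Q$ be the final family in this step, and put $X=N(\mathcal Q)$. We always have $|T|\le2s^a$. Rule (c) is applied at level $i$ at most $|T|2^{-ai}$ times and adds at most $3^n$ cubes each time. The number $q_i$ of cubes of side $2^i$ therefore satisfies

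$$q_i\le Cs^a2^{-ai},\qquad\sum_iq_i2^i\le Cs^a, \tag{18}$$

where the second bound uses $a>1$.

Fix $r\le s$. Call a cube *small* if its side is less than $r$, and *large* otherwise. Let $E$ be the union of the initial cell and the boundaries of the large cubes. In this part of the proof, distances are measured in the maximum norm of the grid coordinates. The nodes within distance $2r$ of $E$ have at most

$$C+C\sum_{i=j}^{j_0}q_i(2^i/r)^{n-1}\le C+Cs^ar^{1-n}\sum_{i\le j_0}2^{i/3}\le C(s/r)^{n-1} \tag{19}$$

distinct $j$th ancestors.

Every small cube is joined to $E$ by a path inside small cubes. This follows by induction on the order of insertion. The cubes added at one level in (c) form a connected set containing $v$, and $v\in\partial A$ lies on the boundary of an earlier cube.

The nodes of $X$ farther than $2r$ from $E$ lie in small cubes. Choose a maximal subset $P$ of them with pairwise distances greater than $3r$. For $z\in P$, the path from $z$ to $E$ leaves the closed ball of radius $r$ about $z$. Projecting on a suitable coordinate shows that the small cubes meeting this ball have total side length at least $r$. No small cube meets two such balls. Hence $|P|\le Cs^a/r$ by (18).

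By maximality, all these nodes are within distance $3r$ of $P$, so they have at most $C|P|$ distinct $j$th ancestors. Together with (19), this gives

$$r^{4/3}|X^{(j)}|\le Cs^{n-1}r^{7/3-n}+Cs^ar^{1/3}\le Cs^{n-1}.$$

Thus $W(X)\le C\Lambda m^{\gamma_n}$.

*Step 4.* The first execution uses the set $X$ just considered. Each later one uses the boundaries of $2^n$ cubes of side at most $s$. For $r\le s$, their nodes have at most $C(s/r)^{n-1}$ distinct $j$th ancestors. Each execution therefore has weight at most $C\Lambda m^{\gamma_n}$, and there are at most $\Lambda$ executions. □

**Theorem 8.** *Let $n\in\{2,3\}$, and suppose that Assumptions 2 and 3 hold. Let $0<\varepsilon\le\sqrt{L\Delta}$, $0<p\le1/2$, and $K=2L\Delta/\varepsilon^2$. Apply the RGO algorithm to $D(f,x_0,\mathbb R^n,2\Delta,\varepsilon)$ with $\Lambda=\lceil C_0\ln(2K/p)\rceil$, where $C_0$ is a sufficiently large absolute constant. With probability at least $1-p$, it returns $y$ with*

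$$\|\nabla f(y)\|\le\varepsilon,\qquad f(y)\le f(x_0).$$

*It evaluates no function values, and its expected number of gradient evaluations is at most*

$$C\Lambda^6K^{2/3}\quad(n=2),\qquad C\Lambda^6K^{9/11}\quad(n=3). \tag{20}$$

*Proof.* We prove that any admissible descent task of size $K\ge1$ is solved with this probability and cost. The theorem follows because a decrease of $2\Delta$ is impossible.

*One call.* Consider a call with data $(\varphi,x,U,h,\eta)$, smoothness constant $L$, and size $\kappa>1$. The function $\psi$ in (12) is $2L$-smooth, since $\eta^2/(8h)\le L$. If $(\varphi,x,U)$ is admissible, so is $(\psi,x,U)$.

Let $y$ satisfy (11) with tolerance $\eta/2$. Then

$$\varphi(y)\le\varphi(x)-\frac{\eta^2}{16h}\|y-x\|^2.$$

If $\|y-x\|>R$, this gives $\varphi(y)\le\varphi(x)-h$. Otherwise,

$$\|\nabla\varphi(y)\|\le\frac\eta2+\frac{\eta^2R}{8h}=\eta.$$

In both cases $y$ solves the task.

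In this call $u=2nL\delta^2$. The tasks passed to the solver therefore have size

$$\frac{2L\cdot6u}{(\eta/2)^2}=\frac{\kappa}{\Lambda^2}. \tag{21}$$

Moreover, $R/\delta=4\Lambda\sqrt{96n\kappa}\ge1$, so $m\le160\Lambda\sqrt{n\kappa}$. Thus $J\le\log_2(160\Lambda\sqrt{nK})$ in every call. For large $C_0$, condition (6) holds in every call, $\Lambda\ge8$, and $4\sqrt K e^{-\Lambda}\le p$.

*Probability of success.* At depth $d$ there are at most $\Lambda^d$ calls, each of size $K\Lambda^{-2d}$. They invoke Algorithm 1 only if $\Lambda^d<\sqrt K$. There are therefore at most $2\sqrt K$ invocations.

Conditionally on an admissible input, each invocation misses the event of Lemma 6 with probability at most $2e^{-\Lambda}$. With probability at least $1-p$, none does. Induction from the deepest calls then shows that every call with admissible input is answered correctly.

*Cost.* At most $2\Lambda\sqrt K$ calls stop at Step 0, and each uses $O(1)$ gradients. By Lemma 7, the expected total is at most

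$$C\Lambda\sqrt K+C\sum_{d\ge0}\Lambda^{d+4}\big(\Lambda^{1-d}\sqrt K\big)^{\gamma_n}\le C\Lambda^{4+\gamma_n}K^{\gamma_n/2},$$

because $\Lambda^{1-\gamma_n}\le1/2$. Since $\gamma_n<2$ for $n\in\{2,3\}$, this proves (20). □

Take $p=1/6$ and interrupt the run at six times the bound (20). By Markov's inequality, this method with a fixed budget succeeds with probability at least $2/3$. Hence the lower bound $\Omega(\varepsilon^{-2})$ conjectured in [11] is false for $n=2$, and it also fails for $n=3$.

## 4. Comparison with Deterministic Methods

We now show that the gain is due to the random parameters. We also consider a quantitative form of the level set assumption used in [1].

**Assumption 9.** The level set $\Omega=\{x:f(x)\le f(x_0)\}$ lies in the closed ball of known radius $R$ about $x_0$.

The first bound below is the one-dimensional result of [11], up to its constant. The second follows by adapting their idea of always reporting the same slope.

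**Theorem 10.** *Let $n\ge1$. Suppose that a deterministic gradient-only method returns an $\varepsilon$-stationary point within $q$ evaluations.*

*(a) If it does so for every $f$ satisfying Assumptions 2 and 3, then $q+2>L\Delta/(4\varepsilon^2)$.*

*(b) If it does so for every $f$ satisfying Assumptions 2 and 9, then $q+2>LR/(9\varepsilon)$.*

*Proof.* Let $x_0=0$, and answer each query $z$ with $(-2\varepsilon,Lz_2,\dots,Lz_n)$. Record the first $q+1$ points produced, counting the output as a point, or all points if there are fewer. Let $Z$ be the union of $(-\infty,0]$ and their first coordinates. Define

$$\chi(t)=\int_0^t\big(L\operatorname{dist}(t',Z)-2\varepsilon\big)\,dt',\qquad f(z)=\chi(z_1)+\frac L2\sum_{i\ge2}z_i^2.$$

This function is $L$-smooth and agrees with the answers. No recorded point is $\varepsilon$-stationary, so the method fails on $f$.

For $t<0$ we have $\chi(t)>0$. For $t>0$, the set $Z$ cuts $[0,t]$ into at most $q+2$ intervals. On an interval of length $b$, the distance to $Z$ has integral at least $b^2/4$. Hence

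$$\chi(t)\ge\frac{Lt^2}{4(q+2)}-2\varepsilon t\ge-\frac{4\varepsilon^2(q+2)}L.$$

It follows that $f(0)-\inf f\le4\varepsilon^2(q+2)/L$. On $\Omega$ we also have

$$0\le z_1\le\frac{8\varepsilon(q+2)}L,\qquad\sum_{i\ge2}z_i^2\le\frac{8\varepsilon^2(q+2)}{L^2},$$

so $\|z\|\le9\varepsilon(q+2)/L$. If either asserted inequality failed, $f$ would belong to the corresponding class, which is a contradiction. □

## 5. Application to Functions with Bounded Level Sets

Under Assumption 9, apply Algorithm 1 directly to $(f,x_0,\mathbb R^n)$ with $\eta=\varepsilon$. A point satisfying (11) lies in $\Omega$, so it is $\varepsilon$-stationary. Put $\rho=LR/\varepsilon$ and take $\delta=R/k$ with $k\ge1$. Then

$$m\le4k,\qquad\text{and each descent task has size }6n\rho^2/k^2. \tag{22}$$

**Theorem 11.** *Let $n\ge2$ be fixed, suppose that Assumptions 2 and 9 hold, and let $\rho\ge1$ and $0<p\le1/2$. A randomized gradient-only method finds an $\varepsilon$-stationary point in $\Omega$ with probability at least $1-p$. Its expected number of evaluations is at most $C\rho^{\theta_n}\ln^7(2\rho/p)$, where*

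$$\theta_2=\frac23,\qquad\theta_3=\frac9{11},\qquad\theta_n=\frac{6n(n-1)}{3n^2+9n-14}\quad(n\ge4).$$

*Proof.* Take $\Lambda=\lceil C_1\ln(2\rho/p)\rceil$, with $C_1$ sufficiently large in terms of $n$. Then (6) holds for the choices of $k$ below, and $2e^{-\Lambda}\le p/2$.

For $n\in\{2,3\}$, take $k=\sqrt\rho$. By (22), the descent tasks have size $6n\rho$. Solve each by the RGO algorithm with failure probability $p/(2\Lambda)$, as in the proof of Theorem 8. There are at most $\Lambda$ tasks, each of expected cost at most $C\Lambda^6\rho^{\gamma_n/2}$. Lemmas 6 and 7 give the claim, since $\theta_n=\gamma_n/2$.

For $n\ge4$, take $k=\rho^{2/(\gamma_n+2)}$ and use steepest descent as the solver. Lemma 6 gives the probability of success. The expected cost is at most

$$C\Lambda^4k^{\gamma_n}+C\Lambda\rho^2/k^2\le C\Lambda^4\rho^{2\gamma_n/(\gamma_n+2)},$$

and $2\gamma_n/(\gamma_n+2)=\theta_n$. □

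For $n\ge4$ we have $\gamma_n<n-1$, so $\theta_n<2(n-1)/(n+1)$. The latter is the exponent obtained with function values in [7] for the related problem on the cube. For $n\ge3$, it can be reached in our setting with neither function values nor randomness.

**Theorem 12.** *Let $n\ge1$ be fixed, suppose that Assumptions 2 and 9 hold, and let $\rho\ge1$. A deterministic gradient-only method finds an $\varepsilon$-stationary point in $\Omega$ with at most*

$$C\rho^{\max\{1,\,2(n-1)/(n+1)\}}\ln^3(2\rho)$$

*evaluations. For $n\le3$, the exponent $1$ is optimal among deterministic gradient-only methods.*

*Proof.* In (7) and (8), take every $\omega_i=1/2$ and $N_j=(J+1)4^j$. The error of the $j$th term is at most $4^ju/N_j=u/(J+1)$, so (13) always holds. Go from Step 0 directly to Step 4, and use steepest descent as the solver. The parts of the proof of Lemma 6 concerning Lower and Step 4 apply in every dimension and show that the output satisfies (11).

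Put $\beta=\max\{2,n-1\}$. The estimates in one execution of Step 4 cost at most

$$C(J+1)\sum_{j=0}^J4^j(m/2^j)^{n-1}\le C(J+1)^2m^\beta.$$

By (22), the total cost is at most $C(J+1)^3(k^\beta+\rho^2/k^2)$. The choice $k=\rho^{2/(\beta+2)}$ gives the stated bound. Optimality follows from Theorem 10(b). □

Table 1 collects the results.

**Table 1:** Exponents of $1/\varepsilon$ for gradient-only methods, ignoring logarithmic factors.

| Assumptions | $n$ | Deterministic | With random parameters |
|---|---|---|---|
| 2 and 3 | $2$ | exactly $2$ | at most $4/3$ |
| 2 and 3 | $3$ | exactly $2$ | at most $18/11$ |
| 2 and 9 | $2$ | exactly $1$ | at most $2/3$ |
| 2 and 9 | $3$ | exactly $1$ | at most $9/11$ |
| 2 and 9 | $\ge4$ | at most $2(n-1)/(n+1)$ | at most $\theta_n$ |

## 6. Conclusion

In two and three variables, random parameters allow a gradient-only method to find stationary points of functions with Lipschitz gradient using polynomially fewer evaluations, in the worst case, than any deterministic gradient-only method. This holds both for a bounded initial gap and for a bounded level set. In particular, the conjecture of [11] is false.

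We have not shown that the randomized exponents are optimal. Under Assumptions 2 and 3, the lower bound of [11] leaves the exponent in $[1,4/3]$ for $n=2$ and in $[1,18/11]$ for $n=3$. Since $\gamma_n>2$ for $n\ge4$, our argument gives no improvement over steepest descent in those dimensions without a bounded level set. Finally, the constants in our bounds grow exponentially with $n$, and we make no claim about practical performance.
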